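# Garbage Collection in Large-Scale Single-Frontier SSDs under Independent Writes: A Tight Logarithmic Gap between Steady-State FIFO and the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A solid-state drive (SSD) reclaims space by selecting a victim block, copying its valid pages and erasing it. Selecting blocks cyclically (FIFO) levels wear perfectly, while other rules give up some wear-leveling to copy fewer pages. This paper determines how much they can save when the workload is skewed. We consider the steady state of a large-scale SSD with $k$ pages per block and a single write frontier, whose pages are overwritten independently at $L$ distinct positive rates. We prove that no online selection rule, even one that knows the rate of every page, saves more than $\min\{3L-1,\,c\log k\}$ page copies per erasure over FIFO in its stationary regime. Here $c$ is an absolute constant. We also show that the logarithm is necessary: at every fixed utilization, there are workloads on which a weighted selection rule saves $\Omega(\log k)$ pages.

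## 1. Introduction

An SSD writes data in *pages* and erases it in *blocks* of $k$ pages. An update goes to a clean page and leaves an invalid copy behind. To recover this space, *garbage collection (GC)* selects a victim block, relocates its valid pages and erases it. The mean number of relocated pages is the *cleaning cost*. Since a block survives only a limited number of erasures, GC should also spread its erasures evenly, which is called *wear-leveling*.

Li, Lee and Lui [10] study the tension between these goals. They describe a GC algorithm by the weights with which it selects victims, derive a tradeoff curve for any given distribution of valid pages, and propose the randomized greedy algorithm (RGA) to tune the tradeoff. Their design space consists of victim selection alone, and they intend it to cover general workloads.

Over time, however, the selection rule itself determines what the blocks contain. A block that is selected often receives more writes, including writes of cold data, and so becomes a worse victim. This raises a question. *Once this feedback is taken into account, how much can victim selection save on a skewed workload, compared with erasing the blocks in turn?*

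For uniform writes, the greedy rule is known to be optimal [18]. For skewed writes, the analyses we know treat particular rules or families of rules (§5). One might expect a rule that knows which pages are hot to save a constant fraction of a block. We show that it cannot. The contributions are as follows.

- We reduce the large-scale design space of all online selection rules to a linear program, whose optimum is approached by weighted rules.
- We prove that no rule saves more than $O(\log k)$ pages per erasure over stationary FIFO, uniformly over workloads and utilizations. With $L$ write rates, the saving is also at most $3L-1$ pages.
- At every fixed utilization, we construct workloads and rules that save $\Omega(\log k)$ pages.

All results assume a single write frontier and independent writes at finitely many positive rates. They concern the limit of many blocks and a long horizon. The lower bound on cleaning cost holds from every initial placement of the data. The costs of FIFO and of our construction are attained from suitable stationary placements, and we do not prove convergence to these from an arbitrary start.

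We define the model in §2, bound the design space in §3 and give the matching construction in §4. Earlier work is discussed in §5, and §6 concludes. The longer proofs are in the Appendix.

## 2. System Model

### 2.1 Model Formulation

The SSD has $N$ blocks of $k\ge2$ pages, and one spare block. Logical pages belong to $L$ classes. Class $a$ has $(n_a+o(1))N$ pages, where $n_a>0$ and $\sum_a n_a=\rho k$. We call $\rho\in(0,1)$ the *utilization*. Each page of class $a$ is overwritten according to an independent Poisson process of rate $\lambda_a>0$. The *workload* $(n_a,\lambda_a)_a$ is fixed as $N\to\infty$. The write rate per block and the share of class $a$ in the writes are
$$\omega=\sum_a n_a\lambda_a,\qquad p_a=n_a\lambda_a/\omega .$$

Host writes go to one open block, the *write frontier*. When it is full, the GC algorithm selects a victim and copies its valid pages to the spare block. That block becomes the frontier, and the erased victim becomes the spare. When tracking contents, we identify the new frontier with the victim, as in [15].

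A *GC algorithm* is any rule for selecting victims that makes finitely many selections in expectation in finite time. It may be randomized, and it may use the class of every page and the entire past. Its cleaning cost over $[0,T]$ is the expected number of copied pages divided by the expected number of erasures.

Let $\mathcal C^*$ be the infimum of all limits of this cost as $N\to\infty$, over all algorithms, all initial placements and all horizons $T_N\to\infty$. A cost $\mathcal C$ corresponds to $\beta=k-\mathcal C$ host writes per erasure, and to write amplification $k/\beta$.

### 2.2 Mean Field Analysis

The *type* of a block is the vector $x=(x_a)$ of its numbers of valid pages by class. Write $|x|=\sum_a x_a$ and $b(x)=k-|x|$. Let $e_a$ be the $a$-th unit vector, and let $\xi$ be multinomial with $b(x)$ trials and probabilities $(p_a)$.

A *flow* consists of a distribution $\pi$ on types with $\sum_x\pi(x)|x|=\rho k$, and erasure rates $\nu(x)\ge0$, such that for every function $f$,
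$$\sum_x\pi(x)\sum_a\lambda_ax_a\,[f(x-e_a)-f(x)]+\sum_x\nu(x)\,[\mathbb Ef(x+\xi)-f(x)]=0. \tag{1}$$
Taking $f(x)=x_a$ shows that $\sum_x\nu(x)b(x)=\omega$ and $\sum_x\pi(x)x_a=n_a$. Put $\beta(\pi,\nu)=\omega/\sum_x\nu(x)$. A flow is *positive* if all entries of $\pi$ and $\nu$ are positive.

**Lemma 1.** *We have $\mathcal C^*=k-\sup\beta(\pi,\nu)$, and the supremum is the same over all flows and over positive flows. For a positive flow, selecting each block of type $x$ with probability proportional to $\nu(x)/\pi(x)$ attains the cost $k-\beta(\pi,\nu)$ from a suitable initial placement.*

**Proof:** See Appendix A. ∎

Thus selection weights, as used in [10], suffice once types record the classes of pages.

## 3. Design Space of GC Algorithms

### 3.1 GC Algorithm to Maximize Wear-Leveling

FIFO erases the physical blocks in cyclic order. Their erase counts differ by at most one at all times, so FIFO maximizes the fairness index of erase counts used in the evaluation of [10].

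To state its cost, let
$$\varphi(y)=\frac{y}{1-e^{-y}},\qquad \Phi(\tau)=\sum_a n_a\varphi(\lambda_a\tau). \tag{2}$$
The function $\varphi$ is convex, with $\varphi(0)=1$ and $\varphi'\ge1/2$ on $[0,\infty)$. Hence $\Phi(\tau_F)=k$ has a unique solution $\tau_F>0$. Define
$$\beta_F=\omega\tau_F,\qquad \mathcal C_F=k-\beta_F .$$
This is the usual fixed-point formula for FIFO cleaning (see [6]).

**Lemma 2.** *From a suitable initial placement, the cost of FIFO over every fixed horizon tends to $\mathcal C_F$ as $N\to\infty$.*

**Proof:** See Appendix A. ∎

### 3.2 Bounding the Full Design Space

**Theorem 1.** *There is an absolute constant $c$ such that, for every $k\ge2$, every $\rho\in(0,1)$ and every workload with $L$ classes in the model of §2.1,*
$$\mathcal C_F-K\le\mathcal C^*\le\mathcal C_F,\qquad K=\min\{3L-1,\;c\log k\}.$$

For a hot/cold workload, for example, no rule saves more than five pages per erasure, however large the blocks are. This applies to greedy, to RGA with any window size, and to rules based on age. We have not optimized $c$, so for a few classes the explicit bound is the useful one.

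**Corollary 1.** *In the same setting:*

1. *The write amplification of stationary FIFO is at most $1+K/((1-\rho)k)$ times the optimum.*
2. *Let $\mathcal C_U$ be the value of $\mathcal C_F$ for uniform writes. Then $\mathcal C^*\ge\mathcal C_U-K\ge(2\rho-1)k-K$.*

**Proof:** Since $1+y/2\le\varphi(y)\le1+y$, every workload has $(1-\rho)k\le\beta_F\le2(1-\rho)k$. Jensen's inequality gives $k=\Phi(\tau_F)\ge\rho k\,\varphi(\beta_F/(\rho k))$, with equality for uniform writes. So $\mathcal C_F\ge\mathcal C_U$. Both claims now follow from Theorem 1. ∎

Skew therefore never lowers the optimal cost by more than $O(\log k)$. Also, the random algorithm has cost $\rho k$, so at fixed $\rho$ no rule improves on its write amplification by more than a factor $2+o(1)$ as $k\to\infty$.

### 3.3 Analysis of a Single Block

Fix a positive flow, and consider the following Markov chain for one block. Each valid page of class $a$ *dies* at rate $\lambda_a$. At rate $r(x)=\nu(x)/\pi(x)$, the block is *refilled* and moves from $x$ to $x+\xi$. By (1), $\pi$ is stationary. We run the stationary chain on the whole time axis.

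**We rescale time so that refills occur at rate one.** Then $\omega=\beta:=\beta(\pi,\nu)$ and $n_a=\beta p_a/\lambda_a$. Our aim is to prove
$$\Phi(1)\le k+K/2. \tag{3}$$

Let the refills occur at times $t_n$ and write $b_n$ pages. We use $\mathbb E$ for time averages and $\langle\cdot\rangle$ for averages over refills (Palm expectations). Inside $\langle\cdot\rangle$ we have $t_0=0$ and $b=b_0$, and $x$ is the type just before this refill. Thus $\langle t_j\rangle=j$ and $\langle b\rangle=\beta$. Put $\sigma^2=\langle(b-\beta)^2\rangle$.

For a set $A$ of classes, write $p(A)=\sum_{a\in A}p_a$ and define its *gain* over a periodic schedule by
$$\Gamma(A)=\sum_{a\in A}\Big(\frac{p_a\beta^2}{e^{\lambda_a}-1}-\langle b\,x_a\rangle\Big).$$
Multiplying $b+|x|=k$ by $b$ and averaging gives
$$\beta\,(\Phi(1)-k)=\Gamma(\text{all classes})-\sigma^2. \tag{4}$$

**Lemma 3.** *Every class satisfies $\Gamma(\{a\})\le p_a\sigma^2/2+(3-p_a)\beta/2$.*

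**Proof:** Let $c_i$ be the rate at which $x_a$ moves from $i$ to $i-1$, with $c_0=0$. A refill crosses each level at most once, so $c_i\le1$. Also $\sum_i c_i=d:=p_a\beta$, and $\sum_{i\ge1}c_i/i\le\lambda_a$. Stationarity of $\binom{x_a}{2}$ gives
$$p_a\langle bx_a\rangle+\tfrac12p_a^2\langle b(b-1)\rangle=\sum_i(i-1)c_i=\int_0^\infty y\,c_{\lfloor y\rfloor}\,dy-\tfrac32d .$$

Put $y_-=d/(e^{\lambda_a}-1)$ and $y_+=y_-+d$. The function $g(y)=y+y_-y_+/y-y_--y_+$ is negative exactly on $(y_-,y_+)$. Therefore $\int g(y)c_{\lfloor y\rfloor}dy\ge\int_{y_-}^{y_+}g(y)\,dy$. Since $\int c_{\lfloor y\rfloor}\,dy/y\le\lambda_a=\ln(y_+/y_-)$, we obtain
$$\int_0^\infty y\,c_{\lfloor y\rfloor}\,dy\ge d\,(y_-+d/2).$$
Substitute this above, use $\langle b(b-1)\rangle=\beta^2+\sigma^2-\beta$, and divide by $p_a$. ∎

To remove the dependence on $L$, we group the classes by how their rates compare with the refill rate.

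**Lemma 4.** *There is an absolute constant $\lambda_*\ge1$ for which the following hold, with absolute implied constants.*

*(a) The set $A$ of classes with $\lambda_a\le k^{-1/2}$ has $\Gamma(A)\le p(A)\sigma^2/2+O(\beta\log k)$.*

*(b) Any set $B$ of classes whose rates are at most $\lambda_*$ and within a factor $5/4$ of one another has $\Gamma(B)\le p(B)\sigma^2/2+O(\beta)$.*

*(c) The set $H$ of classes with $\lambda_a>\lambda_*$ has $\Gamma(H)\le\sigma^2/2+O(\beta\log k)$.*

**Proof:** See Appendix B. ∎

**Proof of Theorem 1:** Summing Lemma 3 and using (4) gives $\Phi(1)\le k+(3L-1)/2$.

The classes with rates in $(k^{-1/2},\lambda_*]$ split into $O(\log k)$ sets as in Lemma 4(b). Summing the three parts of Lemma 4 bounds the total gain by $\sigma^2+O(\beta\log k)$. By (4), $\Phi(1)\le k+O(\log k)$, and (3) follows.

Since $\Phi'\ge\omega/2$ and $\Phi(\tau_F)=k$, (3) implies $\beta-\beta_F=\omega(1-\tau_F)\le K$. Lemma 1 now gives the lower bound on $\mathcal C^*$. The upper bound follows from Lemma 2 by letting $T_N$ grow slowly. ∎

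## 4. Layered Weighting Algorithm

We now show that both terms of $K$ have the right order.

**Theorem 2.** *For every $\rho\in(0,1)$ there are $c_\rho,c'_\rho>0$ such that, for all $k\ge2$ and $L\ge1$, some workload with utilization $\rho$ and at most $L$ classes has*
$$\mathcal C^*\le\mathcal C_F-c_\rho\min\{L,\log k\}+c'_\rho .$$

In this section, implied constants may depend on $\rho$. Since $\mathcal C^*\le\mathcal C_F$, we may assume that $L\ge2$ and that $k$ is large.

### 4.1 Algorithm Details

The workload has one very hot class and $J$ cold classes on widely separated time scales. The algorithm steers writes away from blocks that hold too many pages of a cold class. Each cold class saves a constant number of pages. The steering disturbs the faster cold classes, so we make these geometrically smaller.

Set
$$q=\rho^{1/3},\qquad M=\frac{2}{(1-q)^2},\qquad J=\min\{L-1,\lfloor\log_M(\rho k)\rfloor\}.$$
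Let $v_i=v_1M^{i-1}$ for $1\le i\le J$, with $\sum_i v_i=\rho k+1$. Then $v_1\ge1$. For small $\varepsilon>0$, take
$$\lambda_0=1/\varepsilon,\qquad \lambda_i=\varepsilon^i,\qquad p_i=v_i\varepsilon^i,\qquad p_0=1-\sum_{i\ge1}p_i .$$
The class sizes are $n_a=\omega p_a/\lambda_a$, with $\omega$ chosen so that they sum to $\rho k$.

> **Algorithm 1: weight of a block of type $x$**
>
> 1. Set $w_{J+1}=1$.
> 2. For $i=J,\dots,1$: if $w_{i+1}=0$, set $w_i=0$. Otherwise set
> $$\mu_i=v_iw_{i+1},\quad m_i=\lceil\mu_i/q\rceil,\quad q_i=\mu_i/m_i,\quad w_i=w_{i+1}\frac{(m_i-x_i)^+}{m_i-\mu_i}.$$
> 3. Return $r(x)=w_1/b(x)$ if $x_0=0$ and $w_1>0$. Otherwise return $r(x)=0$.

Note that $w_i$ depends only on $x_{\ge i}=(x_i,\dots,x_J)$. Since $q_i\le q$, we have $w_i\le w_{i+1}/(1-q)$, and so $\mu_i\le v_J((1-q)/2)^{J-i}$. It follows that
$$\sum_i m_i\le J+(\rho k+1)/q^2=qk+O(\log k).$$
If $w_1>0$, then $x_i<m_i$ for every $i\ge1$. Hence
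$$b(x)\ge(1-q)k/2\qquad\text{whenever }x_0=0\text{ and }w_1>0, \tag{5}$$
so Step 3 is well defined.

### 4.2 Performance Analysis

**Proof of Theorem 2:** Let $\pi_\varepsilon$ be stationary for the single-block chain with refill rate $r$, and let $\nu_\varepsilon=r\pi_\varepsilon$. This pair satisfies (1). Keep $k$ fixed, and pass to a sequence $\varepsilon\to0$ along which $\pi_\varepsilon\to\pi$. The mean of $x_0$ is $O_k(\varepsilon)$, so $x_0=0$ under $\pi$.

*Step 1: the limiting distribution.* Balance the probability flux across the set $\{x_i\le y,\ x_{>i}=z\}$. Transitions that change $x_{>i}$, or add two or more pages of class $i$, have rate $O_k(\varepsilon^{i+1})$. Dividing by $\varepsilon^i$ and taking the limit gives
$$(y+1)\,\pi(x_i=y+1,\,x_{>i}=z)=v_i\,\mathbb E_\pi[w_1;\ x_i=y,\,x_{>i}=z]. \tag{6}$$

Suppose that $\mathbb E_\pi[w_1\mid x_{\ge i}]=w_i$, as is true for $i=1$. When $w_{i+1}>0$, we have $v_iw_i=(m_i-x_i)^+q_i/(1-q_i)$. Then (6) says that $x_i$, given $x_{>i}$, is $\mathrm{Bin}(m_i,q_i)$. This gives $\mathbb E_\pi[w_1\mid x_{>i}]=w_{i+1}$, which also holds when $w_{i+1}=0$. By induction these statements hold for all $i$, and $\mathbb E_\pi w_1=1$.

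*Step 2: what a write sees.* Let $\widetilde{\mathbb E}$ be expectation under the distribution $w_1\pi$. Under it, $x_i$ given $x_{>i}$ is $\mathrm{Bin}(m_i-1,q_i)$. So $d_i=x_i-\mu_i$ has conditional mean $-q_i$ and conditional second moment at most $\mu_i+1$. From
$$w_i-w_{i+1}=-\frac{q_i\,d_i}{(1-q_i)v_i}$$
and $x_i=d_i+v_iw_{i+1}$, we obtain
$$|x|=\rho k+1+\sum_i\gamma_id_i,\qquad \gamma_i=1-\frac{q_i}{1-q_i}\sum_{l<i}\frac{v_l}{v_i}. \tag{7}$$
Each $\gamma_i$ depends only on $x_{>i}$. It lies in $[1/2,1]$ because $q/((1-q)(M-1))\le1/2$.

We have $q_i\ge q/(1+1/\mu_i)$ and $\widetilde{\mathbb E}[1/\mu_i]=\pi(w_{i+1}>0)/v_i\le1$. Jensen's inequality gives $\widetilde{\mathbb E}q_i\ge q/2$. By (7),
$$\bar b:=\widetilde{\mathbb E}\,b(x)\ge(1-\rho)k-1+qJ/4 .$$

The formula for $w_i-w_{i+1}$ also gives $\widetilde{\mathbb E}\mu_i\le v_i+1$. By (7), the standard deviation of $b(x)$ is at most $\sum_i\sqrt{v_i+2}=O(\sqrt k)$. Using (5),
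$$\widetilde{\mathbb E}\frac1b=\frac1{\bar b}+\widetilde{\mathbb E}\frac{(b-\bar b)^2}{\bar b^2\,b}=\frac1{\bar b}+O(k^{-2}).$$
The number of writes per refill therefore tends to
$$1/\widetilde{\mathbb E}[1/b]\ \ge\ (1-\rho)k+qJ/4-O(1).$$

*Step 3: comparison with FIFO.* The write rate of the chain tends to $\mathbb E_\pi w_1=1$, so its mean occupancy tends to $\rho k+1$. Mix it with the solution of (1) in which the block is empty and never refilled. This lowers the occupancy to exactly $\rho k$ and preserves the writes per refill. The result is a flow, to which Lemma 1 applies.

For FIFO, (2) gives
$$(1-\rho)k\ge n_0(\lambda_0\tau_F-1)=p_0\beta_F-n_0 .$$
Since $p_0\to1$ and $n_0\to0$, we have $\beta_F\le(1-\rho)k+o(1)$. For small $\varepsilon$ in our sequence, it follows that $\mathcal C_F-\mathcal C^*\ge qJ/4-O(1)$. ∎

## 5. Related Work

For uniform writes, Bux and Iliadis [3] analyze greedy GC, and Yang, Misra and Rubenstein [18] prove it optimal. Van Houdt [15] develops a mean field model in which selection affects the block contents, and analyzes the $d$-choices rule, which coincides with RGA. We use the same device model. With one class, our single-block problem is close to the group maintenance problem of Assaf and Shanthikumar [1].

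For skewed writes, Desnoyers [6] analyzes FIFO and greedy cleaning. Van Houdt [16], Yang and Zhu [19], and Li et al. [11] treat further rules and workloads. These studies compute the costs of specified algorithms. To our knowledge, Theorem 1 is the first lower bound for skewed independent writes that covers all online selection rules and is sharp to leading order.

Zhao et al. [20] compare selection rules by simulation. With one frontier, $k=32$, $\rho=0.9$ and two classes, they report write amplification 6.93 for FIFO and 5.787 for the best $d$-choices rule. This is a difference of about 0.9 pages per erasure, consistent with Theorem 1. It also shows that one page can matter when blocks are small.

Several frontiers allow hot and cold data to be separated, which can reduce the cost substantially [6, 12, 13, 20]. Such placement lies outside our model. Lange, Naor and Yadgar [9] study offline and worst-case online SSD management. Verschoren and Van Houdt [14] evaluate the effect of GC on endurance.

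Several ingredients of our proofs come from elsewhere. Lemma 1 is a relaxation of the kind Whittle [17] introduced for restless bandits. The optimality of equal spacing for completely monotone interactions is a familiar principle (see [5]); here the batches have unequal sizes and adapt to the random lifetimes. Equation (8) has the form of Chandrasekhar's $H$-equation [4].

## 6. Conclusions

In a large single-frontier SSD with independent writes, victim selection saves $O(\log k)$ of the $k$ pages per erasure over stationary FIFO. At each fixed utilization, some workloads attain this order. Perfect wear-leveling thus costs a vanishing fraction of the write amplification as blocks grow.

These are steady-state results for pages that are all eventually overwritten. They do not restrict gains from sequential writes, from data that stays static throughout the horizon, or from separating data among several frontiers. In particular, they do not conflict with the large differences measured on traces in [10].

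## Appendix A. Proof of Convergence

**Proof of Lemma 1:** *Every algorithm gives a flow.* Let $\pi_N(x)$ be the expected time-averaged fraction of blocks of type $x$. Let $\nu_N(x)$ be the expected number of victims of type $x$, divided by $NT$. Then $\sum_x\nu_N(x)b(x)\to\omega$. Along a subsequence on which $\sum_x\nu_N(x)\to\infty$, the cost tends to $k$. Otherwise, pass to a subsequence on which $(\pi_N,\nu_N)$ converges.

The sum of $f$ over all blocks changes by $O(N)$ during $[0,T]$. Closed blocks contribute $NT$ times the first sum in (1), up to $O(T)$. A frontier opened at type $x$ receives $b(x)$ pages with independent classes, whose probabilities tend to $(p_a)$. It closes with exactly these pages added, unless one of its pages is overwritten while it is open. The expected number of such overwrites is at most $kT\max_a\lambda_a$. Dividing by $NT$ shows that the limit is a flow, and the limiting cost is $k-\beta(\pi,\nu)$.

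*Positive flows suffice.* The single-block chain with constant refill rate $\omega/((1-\rho)k)$ is irreducible. Taking $f=x_a$ in (1) shows that its mean occupancy is $\rho k$, so it gives a positive flow. Mixing any flow with a small multiple of this one makes it positive and changes $\beta$ arbitrarily little.

*Every positive flow is attained.* We use the following standard result [2, 7, 8]. Suppose that Markov chains on a simplex have steps of size $O(1/N)$, and that $N$ times their drifts converge uniformly to a Lipschitz field. If their initial states converge, then over $O(N)$ steps they converge in probability to the solution of the corresponding ODE.

Let $r=\nu/\pi$, and observe the empirical distribution $m$ of types at GC calls. Tested against $f$, the limiting field is
$$\sum_x\frac{r(x)m(x)}{\sum_{x'}r(x')m(x')}\Big(\mathbb Ef(x+\xi)-f(x)+\frac{b(x)}\omega\sum_{y,a}m(y)\lambda_ay_a[f(y-e_a)-f(y)]\Big).$$
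By (1), it vanishes at $m=\pi$. Start with $N\pi(x)+o(N)$ blocks of each type $x$. The cost over every fixed horizon then tends to $k-\beta(\pi,\nu)$. Expectations converge because each call frees a page with probability bounded away from zero. Finally, let $T_N\to\infty$ slowly. ∎

**Proof of Lemma 2:** Write $\tau=\tau_F$ and
$$g_a(s)=\frac{\beta_Fp_ae^{-\lambda_a\tau(1-s)}}{1-e^{-\lambda_a\tau}},\qquad0\le s\le1 .$$
Number the blocks in order of selection. Call a placement *stationary* if, for all $s$ and $a$, the first $sN$ blocks hold $N\int_0^sg_a+o(N)$ valid pages of class $a$. Such placements exist because $\sum_ag_a\le k$ and $\int_0^1g_a=n_a$.

Let $t_N(s)$ be the time of erasure number $\lfloor sN\rfloor$. These functions are asymptotically Lipschitz, since each erasure admits at most $k$ writes. The $\omega Nt_N(s)+o(N)$ host writes up to this time fill the space reclaimed so far. Initial pages survive until time $t$ independently, with probabilities $e^{-\lambda_at}$. The law of large numbers for these survivors is uniform in $s$ and $t$ by monotonicity. Hence every limit of $t_N$ solves
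$$\omega\,t'(s)=k-\sum_ag_a(s)e^{-\lambda_at(s)},\qquad t(0)=0 .$$

The unique solution is $t(s)=s\tau$. So the first round lasts $\tau+o(1)$ and admits $\beta_F+o(1)$ writes per erasure throughout. At its end, the density of class $a$ at position $s$ is
$$e^{-\lambda_a\tau}g_a(s)+\beta_Fp_ae^{-\lambda_a\tau(1-s)}=g_a(s).$$
The placement is stationary again, and we iterate. Expectations converge because every round frees at least $(1-\rho-o(1))kN$ pages. ∎

## Appendix B. Proof of the Logarithmic Bound

We prove Lemma 4 in the notation of §3.3. The symbol $\lesssim$ hides an absolute constant. In B.2 this constant depends on $\lambda_*$, which is chosen in B.3 without using B.2. The chain is finite and has bounded rates, so all moments used below are finite.

### B.1 Slow Classes

Let $\kappa=(\beta k)^{-1/2}$. By Brouwer's theorem on $[0,1/\kappa]^A$, there are positive numbers $\ell_a$ with
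$$\frac1{\ell_a}=\kappa+\sum_{a'\in A}\frac{p_{a'}\ell_{a'}}{\lambda_a+\lambda_{a'}},\qquad a\in A. \tag{8}$$
Give each unordered pair of valid pages with classes $a,a'\in A$ the potential $\ell_a\ell_{a'}/(\lambda_a+\lambda_{a'})$.

By (8), writing one page raises the total potential, in expectation, by at most the number of $A$-pages present. Deaths lower it at rate $\ell_a\ell_{a'}$ per pair. Stationarity and Jensen's inequality give
$$\sum_{a\in A}\langle bx_a\rangle+\tfrac12p(A)\langle b(b-1)\rangle\ \ge\ \tfrac12\Big(\sum_An_a\ell_a\Big)^2-\tfrac12\sum_An_a\ell_a^2 . \tag{9}$$

For the first term on the right, put $n(A)=\sum_An_a$ and $s=\sum_Ap_a\ell_a/\lambda_a$. Multiply (8) by $p_a\ell_a/\lambda_a$, sum over $a$ and symmetrize. This gives $n(A)/\beta=\kappa s+s^2/2$, so $s\le\sqrt{2k/\beta}$. The first term is therefore
$$\beta^2s^2/2\ge\beta n(A)-\sqrt2\,\beta .$$

For the second term, (8) shows that $\ell_a$ increases with $\lambda_a$. Let $y_a$ be the sum of $n_{a'}$ over classes $a'\in A$ with $\lambda_{a'}\ge\lambda_a$. Keeping only these classes in (8) gives $1/\ell_a\ge\ell_ay_a/(2\beta)$. Also $\ell_a^2\le\beta k$. Therefore
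$$\tfrac12\sum_An_a\ell_a^2\le\beta\int_0^k\min(k/2,\,1/y)\,dy\lesssim\beta\log k .$$

Finally, $1/(e^\lambda-1)\le1/\lambda-1/2+\lambda/12$ and $\lambda_a^2\le1/k$ imply
$$\sum_A\frac{p_a\beta^2}{e^{\lambda_a}-1}\le\beta n(A)-\tfrac12p(A)\beta^2+\frac\beta{12}.$$
Combining these estimates with (9) proves Lemma 4(a). ∎

### B.2 Intermediate Classes

The idea is that a schedule gains from random deaths only by reacting to them. Reacting makes the schedule less predictable, and this has a quadratic cost.

For $\operatorname{Re}z>0$, define the discounted future writes and their forecast by
$$P_z(t)=\sum_{t_n>t}b_ne^{-z(t_n-t)},\qquad\Pi_z(x)=\mathbb E[P_z(t)\mid x(t)=x].$$
For real $\lambda>0$, put
$$D_\lambda=\langle b^2\rangle+2\langle bP_\lambda(0)\rangle-\beta^2\coth(\lambda/2).$$
Let $\Lambda$ be the rate in $B$ with the smallest $D_\lambda$, and write $D=D_\Lambda$. Let $\|\cdot\|$ be the $L^2$ norm under $\mathbb E$.

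*Step 1: $D$ controls the distance from a periodic schedule.* Put
$$Y(t)=\sum_{t_n\le t}b_ne^{-\Lambda(t-t_n)},\qquad\theta=e^{-\Lambda t_1},\qquad u=\beta\coth(\Lambda/2).$$
Stationarity gives $\langle(1-\theta)Y(0)\rangle=\beta$ and $\langle(1-\theta^2)Y(0)^2\rangle=\langle b^2\rangle+2\langle bP_\Lambda(0)\rangle$. Completing the square yields
$$D=\Big\langle(1-\theta^2)\Big(Y(0)-\frac u{1+\theta}\Big)^2\Big\rangle+u^2\Big\langle\tanh\frac\Lambda2-\tanh\frac{\Lambda t_1}2\Big\rangle. \tag{10}$$

Since $\langle t_1\rangle=1$, the last average equals $\langle g(t_1)\rangle$, where $g(s)\ge0$ is the gap between $\tanh(\Lambda s/2)$ and its tangent at $s=1$. For $s\le2+1/\Lambda$ we have $g''(s)\gtrsim\Lambda^3s$, and hence $g(s)\gtrsim\Lambda^3(s-1)^2(s+2)$. For larger $s$, convexity gives $g(s)\gtrsim\Lambda s$. Thus, for all $s\ge0$,
$$g(s)\gtrsim\Lambda^3s\min(|s-1|,1/\Lambda)^2 .$$

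On an interval of length $s$ between refills, define $\epsilon(t)=\min(|s-1|,1/\Lambda)$. Let $\alpha(t)$ be the time since the last refill, capped at 2, and put $y(\alpha)=ue^{-\Lambda\alpha}/(1+e^{-\Lambda})$. Note that $u$ has order $\beta/\Lambda$. For $0\le t<t_1$,
$$|Y(t)-y(\alpha(t))|\le\Big|Y(0)-\frac u{1+\theta}\Big|e^{-\Lambda t}+u\,|\theta-e^{-\Lambda}|+|y(t)-y(t\wedge2)| .$$
The last two terms are $O(\beta\epsilon(t))$. Squaring, integrating over the interval and using (10), we get
$$\beta^2\|\epsilon\|^2+\|Y-y(\alpha)\|^2\lesssim D/\Lambda . \tag{11}$$

*Step 2: the future writes are predictable.* We claim that, on the circle $|z-\Lambda|=\Lambda/2$,
$$\|P_z(t)-\Pi_z(x(t))\|^2\lesssim D/\Lambda . \tag{12}$$
By the Markov property, it suffices to find any function of the past that predicts $P_z(t)$ this well. We have
$$P_z(t)=-Y(t)+(z+\Lambda)\int_0^\infty e^{-zs}Y(t+s)\,ds .$$
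By (11), replacing $Y$ by $y(\alpha)$ in the integral changes this expression by $O(\sqrt{D/\Lambda})$ in norm. It remains to predict
$$I(t)=\int_0^\infty e^{-zs}\big[y(\alpha(t+s))-y(0)\big]\,ds .$$

Let $h$ solve $h'=zh-(y-y(0))$ on $[0,2]$, with $h(0)=h(1)$. On this range $|y-y(0)|\lesssim\beta$, and $|1-e^{-z}|\gtrsim\Lambda$. Hence $|h|\lesssim\beta/\Lambda$ and $|h'|\lesssim\beta$. Integrating the derivative of $e^{-zs}h(\alpha(t+s))$, including its jumps, gives
$$h(\alpha(t))-I(t)=h'(2)\int_0^\infty e^{-zs}\mathbf 1_{\{\alpha(t+s)=2\}}ds+\sum_{t_n>t}e^{-z(t_n-t)}\big[h((t_n-t_{n-1})\wedge2)-h(0)\big].$$

Where $\alpha=2$, we have $\epsilon\gtrsim1$. Since $h(0)=h(1)$, the bracket for an interval of length $s$ is $O(\beta\min(s,|s-1|,1))$, which is $O(\beta\min(s,1)\,\epsilon)$. Treating the interval that contains $t$ separately, we obtain
$$|h(\alpha(t))-I(t)|\lesssim\beta\epsilon(t)+\beta\int_0^\infty e^{-\Lambda s/2}\epsilon(t+s)\,ds .$$
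The norm of the right side is $O(\beta\|\epsilon\|/\Lambda)$. Multiplying by $|z+\Lambda|\lesssim\Lambda$ and using (11) proves (12).

*Step 3: individual pages change the forecast little.* At each refill, reveal the classes of the new pages one at a time. An *event* $e$ is one such revelation or one death. For a death of class $a$, put $\Delta_e(z)=\Pi_z(x-e_a)-\Pi_z(x)$. For a revelation, let $\Delta_e(z)$ be the resulting change in the conditional mean of $\Pi_z(x+\xi)$. Write $\mathcal R[\cdot]$ for the expected sum over events per unit time.

An event at time $t>0$ contributes the increment $e^{-zt}\Delta_e(z)$ to the martingale of conditional expectations of $P_z(0)$. The variance of this martingale is its expected quadratic variation. So, on the circle,
$$\mathcal R\big[|\Delta_e(z)|^2\big]\le2\operatorname{Re}z\;\|P_z(0)-\Pi_z(x(0))\|^2\lesssim D .$$
Each $\Delta_e$ is analytic for $\operatorname{Re}z>0$, and every rate in $B$ lies within $\Lambda/4$ of $\Lambda$. By Cauchy's formula, $\max_{a\in B}|\Delta_e(\lambda_a)|^2$ is at most four times the mean of $|\Delta_e|^2$ on the circle. Hence
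$$\mathcal R\Big[\max_{a\in B}|\Delta_e(\lambda_a)|^2\Big]\lesssim D. \tag{13}$$

*Step 4: the gain.* Let $Q$ be the generator of the chain. Then $Q\Pi_\lambda=\lambda\Pi_\lambda-rb$. Expanding $\mathbb E\,Q(x_a\Pi_{\lambda_a})=0$ gives
$$\langle bx_a\rangle=\langle\xi_a\Pi_{\lambda_a}(x+\xi)\rangle-\mathbb E\big[\lambda_ax_a\big(\Pi_{\lambda_a}(x-e_a)-\Pi_{\lambda_a}(x)\big)\big].$$
Write $\xi_a=p_ab+(\xi_a-p_ab)$, where the second part is a sum of centered indicators, one per revelation. We obtain
$$\langle bx_a\rangle=p_a\langle bP_{\lambda_a}(0)\rangle+\mathcal R\big[\pm\Delta_e(\lambda_a)\mathbf 1_{\{e\text{ has class }a\}}\big],$$
with a plus sign for revelations and a minus sign for deaths.

Events with class in $B$ occur at rate $2p(B)\beta$. By Cauchy–Schwarz and (13), the last terms sum over $B$ to $O(\sqrt{p(B)\beta D})$. By the definition of $D_\lambda$,
$$\langle bP_\lambda(0)\rangle=\frac{\beta^2}{e^\lambda-1}+\frac{D_\lambda-\sigma^2}2 .$$
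Therefore
$$\Gamma(B)\le\tfrac12p(B)\sigma^2-\tfrac12p(B)D+O\big(\sqrt{p(B)\beta D}\big)\le\tfrac12p(B)\sigma^2+O(\beta).$$
This proves Lemma 4(b). ∎

### B.3 Fast Classes

Split $H$ into bands $B$ with rates in $(\Lambda,2\Lambda]$, where $\Lambda=2^i\lambda_*\ge1$. For one band, put
$$F(t)=\sum_{a\in B}p_ae^{-\lambda_at},\qquad f=-F'.$$
Then $f\ge\Lambda F$ and $-f'\ge\Lambda f$. Let $S(t)$ count the $B$-pages written at $t_0=0$ that are still valid at time $t$. Sorting valid pages by the refill that wrote them gives
$$\Gamma(B)=\sum_{j\ge1}\delta_j,\qquad\delta_j=\beta^2F(j)-\langle b_jS(t_j)\rangle .$$
We claim that, with a constant independent of $\lambda_*$,
$$\delta_j\lesssim jf(j)\sigma^2+\beta\qquad\text{whenever }\beta F(j)\ge1. \tag{14}$$

*The claim implies Lemma 4(c).* A pair $(B,j)$ covered by (14) has $j\Lambda\le\ln k$, so there are at most $2\ln k$ such pairs. Moreover,
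$$\sum_B\sum_jjf(j)\le\sup_{\lambda>\lambda_*}\frac{\lambda e^{-\lambda}}{(1-e^{-\lambda})^2}.$$
Choose $\lambda_*$ so large that the $\sigma^2$ terms in (14) total at most $\sigma^2/2$.

For the other pairs, use $\delta_j\le\beta^2F(j)$ and $F(j+1)\le F(j)/e$. They contribute at most $2\beta$ for each of the $O(\log k)$ bands with $\Lambda\le\ln k$. They contribute at most $2\beta p(B)$ for each remaining band. The total is $\sigma^2/2+O(\beta\log k)$, as required.

*Proof of the claim.* Here $\beta\ge1$. Let $\hat b_n=\min(b_n,\lceil2\beta\rceil)\le3\beta$ and $\eta=\hat b_0\hat b_j/\beta^2-1$. We have $\langle(\hat b_n-\beta)^2\rangle\le\sigma^2$ and $0\le\beta-\langle\hat b_n\rangle\le\sigma^2/\beta$. Consequently
$$-\langle\eta\rangle\lesssim\sigma^2/\beta^2,\qquad\langle\eta^2\rangle\lesssim\sigma^2/\beta^2 .$$

Keep only the first $\hat b_0$ pages written at time 0. Let $V(t)$ be the sum of the rates of the $B$-pages among them that are valid at time $t$. Put
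$$\zeta(t)=V(t)-\hat b_0f(t),\qquad\Xi=\int_j^\infty\zeta(t)\,dt .$$
Given $b_0$, the classes and lifetimes of these pages are independent. So $\zeta(t)$ and $\Xi$ are centered, and $\langle\Xi^2\rangle\le2\beta F(j)$.

By memorylessness, the number of kept $B$-pages valid at $t_j$ is the conditional expectation of $\int_{t_j}^\infty V$ given the history up to $t_j$. Define
$$Z=\hat b_jV,\qquad Z_0=\beta^2f,\qquad\gamma=Z_0(j).$$
Since $\langle t_j\rangle=j$,
$$\langle b_jS(t_j)\rangle+\gamma j\ \ge\ \Big\langle\int_{t_j}^\infty Z+\int_0^{t_j}\gamma\Big\rangle\ \ge\ \Big\langle\int_0^\infty\min(Z,\gamma)\Big\rangle .$$
On the other hand, $\beta^2F(j)+\gamma j=\int_0^\infty\min(Z_0,\gamma)$. Subtracting gives
$$\delta_j\le-\Big\langle\int_j^\infty(Z-Z_0)\Big\rangle+\Big\langle\int_0^\infty E(t)\,dt\Big\rangle, \tag{15}$$
where $E=(\gamma-Z)^+$ for $t<j$ and $E=(Z-\gamma)^+$ for $t>j$.

The first term of (15) equals $-\beta^2F(j)\langle\eta\rangle-\langle(\hat b_j-\beta)\Xi\rangle$. By Cauchy–Schwarz, it is $\lesssim F(j)\sigma^2+\beta$.

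For the second term, first consider the event $|\eta|>1/4$, which has probability $O(\sigma^2/\beta^2)$. We always have
$$\int_0^\infty E\le\gamma j+9\beta^2F(j)+3\beta|\Xi| .$$
Using Cauchy–Schwarz for the last summand, this event contributes $O(jf(j)\sigma^2+\beta)$.

When $|\eta|\le1/4$, use $Z-Z_0=\eta Z_0+\hat b_j\zeta$ to write
$$E\le\big(|\eta|Z_0-\tfrac12|Z_0-\gamma|\big)^++\big(3\beta|\zeta|-\tfrac12|Z_0-\gamma|\big)^+ .$$
The first part vanishes unless $|1-\gamma/Z_0|\le2|\eta|$. That condition implies $Z_0\le2\gamma$ and $|t-j|\le4|\eta|$. The integral of this part is therefore $O(\gamma\eta^2)$, with mean $O(f(j)\sigma^2)$.

For the second part, change variables to $\mu=\beta f(t)/\Lambda$, and let $\mu_0=\beta f(j)/\Lambda\ge1$. Then
$$|Z_0-\gamma|=\beta\Lambda|\mu-\mu_0|,\qquad dt\le\frac{|d\mu|}{\Lambda\mu}.$$
Given $b_0$, the variable $V(t)/\Lambda$ is a sum of independent variables in $[0,2]$ with total mean at most $3\mu$. So $\zeta/\Lambda$ has second moment $O(\mu)$ and fourth moment $O(\mu^2+\mu)$. Using $(X-s)^+\le\min(X,X^4/s^3)$ for $X,s>0$, the mean integral of the second part is at most a constant times
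$$\beta\int_{|\mu-\mu_0|\le\sqrt{\mu_0}}\frac{d\mu}{\sqrt\mu}\;+\;\beta\int_{\mu>0,\ |\mu-\mu_0|>\sqrt{\mu_0}}\frac{\mu+1}{|\mu-\mu_0|^3}\,d\mu\ \lesssim\ \beta .$$
This proves (14), and with it Lemma 4(c). ∎
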